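\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ax}{ax}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{The exact complexity exponent of linear optimization over the weakly efficient set of pseudoconvex objectives with nonvanishing gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
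We determine how many evaluations are needed to minimize, globally and to accuracy $\eps$, a linear function over the weakly efficient set of $p$ pseudoconvex objectives in $n$ variables. The feasible set is a known convex body, $n,p\ge2$ are fixed, the gradient norms lie between two distinct positive constants, and both optimality and weak efficiency are relaxed by $\eps$. The worst-case randomized first-order complexity is $\eps^{-e(n,p)+o(1)}$, with an explicit exponent. It equals $n/2$ when $n\le p$. It equals the dimension $p-1$ of the Pareto front exactly when $n\ge3p-4$, and in all other cases an enumeration of the outcome space can be improved by a power of $1/\eps$. The intermediate values are not given by either dimension: for instance $e(4,3)=11/6$ and $e(7,4)=53/18$. The upper bound is attained by a sampling algorithm that never errs. The lower bound holds on a cube, for infinitely differentiable objectives.
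\end{abstract}

\section{Introduction}

Optimization over the efficient set goes back to Philip \cite{Philip}. It is the semivectorial bilevel problem \cite{BonnelMorgan} in which a leader selects one of the nondominated decisions of a follower with several criteria. The problem is nonconvex even for linear data, and many global methods have been designed for it (see \cite{Yamamoto}).

An important group of methods works in the outcome space. Benson \cite{Benson} does so for convex objectives. Thang, Hoang and Dung \cite{THD}, whose paper is our starting point, treat pseudoconvex objectives. They combine copolyblock approximations with branch-and-bound and solve the scalar subproblems by the neurodynamic model of \cite{Liu}. They give no bound on the number of subproblems. Since the front of $p$ objectives has dimension $p-1$, the natural benchmark is a grid of about $\eps^{-(p-1)}$ subproblems, as in the approximation of Pareto sets by Papadimitriou and Yannakakis \cite{PY}. We ask whether this cost is necessary, or whether generalized convexity in the decision space makes most subproblems redundant.

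The quantitative results known to us answer other questions. For convex objectives the front can be approximated with $O(\eps^{-(p-1)/2})$ subproblems \cite{AUU}, in line with Dudley's theorem \cite{Dudley}. This relies on convexity of the upper image, which fails for pseudoconvex objectives. Roy, So and Ma \cite{RSM} bound the cost of finding a stationary point over the Pareto set of strongly convex objectives, and Sampaio \cite{Sampaio} studies the cost of finding one Pareto stationary point. Zhang et al.\ \cite{Zhang} settle the convex case with a single lower-level objective.

This paper gives the worst-case answer for a linear upper-level objective, a known feasible set, and pseudoconvex lower-level objectives whose gradient norms are bounded above and away from zero. For $n,p\ge 2$ put
\[
m=\min\{n,p\}-2,\qquad k=\max\{n-p,0\},
\]
and define
\begin{equation}\label{eq:e}
e(n,p)=1+\max_{c\in[0,1]^m}\ \min_{y\in[0,1]}\Big\{m(1-y)+\frac{ky}{2}+\sum_{j=1}^m\min\{c_j,(y-c_j)_+\}\Big\}.
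\end{equation}
We prove that, for fixed $n$ and $p$, randomized algorithms need and can make do with $\eps^{-e(n,p)+o(1)}$ evaluations of the objectives and their gradients (Theorems \ref{thm:upper} and \ref{thm:lower}). Only evaluations are counted, and weak efficiency is required up to $\eps$. There are three regimes. If $n\le p$, the exponent is $n/2$, however many objectives there are. If $n\ge3p-4$, it is $p-1$. In between it is strictly smaller than $p-1$, and the difference becomes exponentially small near the threshold; for example $e(3p-5,p)=p-1-\frac12 3^{2-p}$ for $p\ge3$.

Several tools are borrowed. The sampling argument is the inference argument of Kane, Lovett, Moran and Zhang \cite{KLMZ}, which is related to Clarkson's algorithm \cite{Clarkson}. Our packing estimate uses Minty's parametrization \cite{Minty} and the pairing of primal and polar cells known from polytope approximation \cite{BL,AFM}. Our covering lemma is an analogue of Yomdin's quantitative Sard theorem \cite{Yomdin}. The hard instances hide a local perturbation, as in \cite{NY}, on a set built from digit expansions in the spirit of Whitney's example \cite{Whitney}.

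Section 2 formulates the problem. Section 3 reduces it to the outcome sets of hyperplane sections, and Section 4 describes the algorithm. The upper and lower bounds are proved in Sections 5 and 6. Section 7 evaluates the exponent, and Section 8 concludes.

\section{Preliminaries}

\subsection{Notations and definitions}

The Euclidean norm is $|\cdot|$, and $r_+=\max\{r,0\}$. Vector inequalities are componentwise, and a scalar added to a vector is added to each component. The letter $C$ and the $O$-notation stand for constants that depend only on the fixed data $n,p,\kappa,X$ introduced below.

\begin{definition}[see \cite{CM}]
A differentiable function $f$ is \emph{pseudoconvex} if $f(x)<f(w)$ implies $\ip{\nabla f(w)}{x-w}<0$. It is \emph{quasiconvex} if its sublevel sets are convex.
\end{definition}

Pseudoconvex functions are quasiconvex. A differentiable quasiconvex function on $\R^n$ without stationary points is pseudoconvex \cite{CM}.

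We use four classical facts about a convex body $K$ of dimension $d$ (see \cite{Grunbaum,Schneider}).
\begin{itemize}
\item A hyperplane through the centroid leaves at most the fraction $1-\exp(-1)$ of the volume on each side (Gr\"unbaum).
\item An affine function that is nonnegative on $K$ takes at the centroid at least $1/(d+1)$ times its maximum on $K$.
\item $\vol(K-K)\le4^d\vol K$ (Rogers--Shephard).
\item If $K=-K$, then $\mathcal E\subset K\subset\sqrt d\,\mathcal E$ for some centred ellipsoid $\mathcal E$ (John).
\end{itemize}

For origin-symmetric convex bodies $K,E$, let $\ax_j(K;E)$ be the largest $r$ such that $rE\cap U\subset K$ for some $j$-dimensional subspace $U$. If $K$ is an ellipsoid and $E$ is the unit ball, these are the semi-axes of $K$ in decreasing order. By John's theorem, their product is always comparable to $\vol K/\vol E$. For a subspace $U$ of codimension $q$, the definition gives
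\begin{equation}\label{eq:interlace}
\ax_{j+q}(K;E)\le\ax_j(K\cap U;E\cap U)\le\ax_j(K;E).
\end{equation}

\subsection{Problem formulation}

Fix $n,p\ge2$ and $\kappa>1$. We consider
\begin{equation}
h_*=\min\{h(x)\mid x\in X_{WE}\},\tag{BP}
\end{equation}
where $X_{WE}$ is the weakly efficient set of $f=(f_1,\dots,f_p)$ on $X$. It is the zero set of
\[
\gap(x)=\max_{x'\in X}\min_i\big(f_i(x)-f_i(x')\big),\qquad x\in X.
\]
We make the following assumptions.

\smallskip
\noindent\textbf{(A1)} $X\subset\R^n$ is a known compact convex set with nonempty interior.

\noindent\textbf{(A2)} $h$ is a known linear function with $|\nabla h|=1$.

\noindent\textbf{(A3)} Each $f_i\in C^1(\R^n)$ is pseudoconvex, and $1/\kappa\le|\nabla f_i|\le1$.

\begin{definition}
An \emph{$\eps$-solution} of (BP) is a point $x\in X$ with $\gap(x)\le\eps$ and $h(x)\le h_*+\eps$. An \emph{oracle call} at $w\in X$ returns all the values $f_i(w)$ and gradients $\nabla f_i(w)$.
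\end{definition}

Relaxing both levels is standard already for one lower-level objective \cite{Zhang}. Put
\[
\nu_i(w)=\frac{\nabla f_i(w)}{|\nabla f_i(w)|},\qquad \phi(r)=\max\{r,\kappa r\}.
\]
The function $\phi$ is increasing and subadditive. In particular, $\phi(r-r')\le\phi(r)-r'$ for $r'\ge0$.

\begin{lemma}\label{lem:basic}
For all $x,w$ and $i$,
\begin{equation}\label{eq:basic}
\ip{\nu_i(w)}{x-w}\le\phi\big(f_i(x)-f_i(w)\big).
\end{equation}
Consequently, if $f_i(y)\le f_i(x)-r$ with $r\ge0$, then $f_i((1-\theta)x+\theta y)\le f_i(x)-\theta r/\kappa$ for $\theta\in[0,1]$.
\end{lemma}

\begin{proof}
By quasiconvexity, $\ip{\nu_i(w)}{x'-w}\le0$ whenever $f_i(x')\le f_i(w)$. If $f_i(x)=f_i(w)-r$ with $r\ge0$, apply this to $x'=x+r\nu_i(w)$. If $f_i(x)=f_i(w)+r$, follow a solution of $\dot x=-\nabla f_i/|\nabla f_i|^2$ for time $r$. It ends at a point $x'$ with $f_i(x')=f_i(w)$ and $|x'-x|\le\kappa r$. This proves \eqref{eq:basic}.

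Now let $w=(1-\theta)x+\theta y$. Averaging \eqref{eq:basic} for $x$ and $y$ gives $0\le\phi(f_i(x)-f_i(w))-\theta r$, which is the second claim.
\end{proof}

\section{The reduction to outcome sets of hyperplane sections}

Let $R=\max\{1,\operatorname{diam}X\}$. After subtracting the value of $f$ at one point, we have $|f_i|\le R$ on $X$. For $0<\eps\le1/2$ put
\[
\eta=\frac{\eps}{32\kappa},\qquad Z=\eta\mathbb Z^p\cap[-R-1,R+1]^p.
\]
For a nonempty compact convex set $Y\subset X$, let
\[
t_Y(z)=\min_{x\in Y}\max_i\big(f_i(x)-z_i\big).
\]
This is the value of the subproblem $(P^2(z))$ of \cite{THD}, with direction $(1,\dots,1)$ and feasible set $Y$.

\begin{definition}
A \emph{labelling} of $Y$ marks each $z\in Z$ as either \emph{high} or \emph{low}, in such a way that $t_Y(z)\le2\eta$ for high points and $t_Y(z)>-\eta$ for low points.
\end{definition}

A single label can be found by the method of centres of gravity.

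\medskip
\noindent\textbf{Procedure} \emph{Probe}$(Y,z)$. Set $P=Y$ and repeat the following steps $\lceil3n\log(R/\eta)\rceil$ times.
\begin{enumerate}
\item Call the oracle at the centroid $w$ of $P$. If $f(w)\le z+\eta$, stop and return $w$.
\item Take the least $i$ with $f_i(w)>z_i+\eta$, and replace $P$ by $\{x\in P\mid\ip{\nu_i(w)}{x-w}\le0\}$.
\end{enumerate}

\begin{lemma}\label{lem:probe}
If Probe$(Y,z)$ returns no point, then no $x\in Y$ satisfies $\ip{\nu_i(w)}{x-w}\le\phi(z_i-f_i(w))$ for all $i$ and all called points $w$. In particular, $t_Y(z)>0$.
\end{lemma}

\begin{proof}
Such an $x$ would satisfy every cut with slack greater than $\eta$. Each cut would then be a proper hyperplane of the affine hull of $Y$, and the set $x+(\eta/R)(Y-x)$ would survive all cuts. This contradicts Gr\"unbaum's bound on the remaining volume. The last claim follows from \eqref{eq:basic}.
\end{proof}

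Thus $z$ may be marked high if the procedure returns a point, and low otherwise. The same method minimizes one objective over $Y$ to accuracy $\eps/4$ with $O(\log(1/\eps))$ calls. Write $Y_\alpha=X\cap\{h=\alpha\}$.

\begin{proposition}\label{prop:reduce}
An $\eps$-solution of (BP) can be computed from labellings of $O(\log^2(1/\eps))$ adaptively chosen sections $Y_\alpha$ and $O(\log^2(1/\eps))$ further calls.
\end{proposition}

\begin{proof}
We give a test that, for $\alpha\in h(X)$, either finds $x$ with $h(x)\le\alpha$ and $\gap(x)\le\eps$, or proves $\alpha<h_*$. Bisection on $\alpha$ then finishes the proof.

First minimize $f_1$ to accuracy $\eps/4$ over $X\cap\{h\le\alpha\}$ and over $X$. If the first value exceeds the second by at most $\eps/2$, return the first point. Otherwise the minimizers of $f_1$, which are weakly efficient, lie in $\{h>\alpha\}$. The weakly efficient set of continuous quasiconvex functions on a compact convex set is connected \cite{Warburton}. Hence $\alpha\ge h_*$ now implies that $Y_\alpha$ meets $X_{WE}$.

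Let $\theta=\eps/(2R)$ and $\rho=\theta(\max_Xh-\min_Xh)/2$. Label $Y_\alpha$ and all nonempty sections $Y_{\alpha\pm2^j\rho}$, $j\ge0$, which we call its neighbours. Search for $z\in Z$ that is high for $Y_\alpha$ and such that $z-4\eta$ is low for every neighbour. If $x_*\in Y_\alpha\cap X_{WE}$, the grid point with $f(x_*)+\eta\le z<f(x_*)+2\eta$ must carry these labels. So if there is no such $z$, then $\alpha<h_*$.

If $z$ exists, Probe$(Y_\alpha,z+2\eta)$ returns $x\in Y_\alpha$ with $f(x)\le z+3\eta$. Suppose that $\gap(x)>\eps$, and take $y\in X$ with $f(y)\le f(x)-\eps$. On $y+\theta(X-y)$ we have $f\le f(x)-\eps/2$, and this set contains a point $y'$ with $|h(y')-\alpha|\ge\rho$. The second half of the segment from $x$ to $y'$ meets a neighbour. By Lemma \ref{lem:basic}, at the meeting point
\[
f\le f(x)-\frac{\eps}{4\kappa}\le(z-4\eta)-\eta.
\]
This contradicts the label low. Hence the test can return $x$.
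\end{proof}

\section{The sampling scheme for labelling a section}

\subsection{Inferring labels}

Let $W$ be a finite set of points at which the oracle has been called. The following two rules require no further calls.

\smallskip
\noindent\textbf{(L)} Mark $z$ low if no $x\in Y$ satisfies
\[
\ip{\nu_i(w)}{x-w}\le\phi(z_i-\eta-f_i(w))\qquad\text{for all $i$ and all }w\in W.
\]
\textbf{(H)} Mark $z$ high if there are no $\lambda$ in the unit simplex and affine functions $\ell_1,\dots,\ell_p$ such that $|\nabla\ell_i|\le\lambda_i$, $\sum_i\ell_i\ge\eta$ on $Y$, and
\[
\ell_i(w)\le\lambda_i\phi(f_i(w)-z_i-\eta)\qquad\text{for all $i$ and all }w\in W.
\]

\begin{lemma}
Both rules give correct labels.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, any $x\in Y$ with $f(x)\le z-\eta$ satisfies the inequalities in (L).

For (H), suppose that $t=t_Y(z)>2\eta$, and let $\bar x$ attain $t$. Optimality of $\bar x$ and the minimax theorem give weights $\lambda$, supported on the indices with $f_i(\bar x)=z_i+t$, such that $\sum_i\lambda_i\ip{\nu_i(\bar x)}{x-\bar x}\ge0$ on $Y$. Put $\ell_i(x)=\lambda_i(\ip{\nu_i(\bar x)}{x-\bar x}+\eta)$. Then
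\[
\ell_i(w)\le\lambda_i\big(\phi(f_i(w)-z_i-t)+\eta\big)\le\lambda_i\phi(f_i(w)-z_i-\eta),
\]
so (H) does not apply.
\end{proof}

The obstruction to inference is a finite configuration that no longer involves $f$.

\begin{definition}
An \emph{independent system} over $Y$ is a finite family $(z_a,x_a,\lambda_a,\ell_a)$, where $z_a\in Z$, $x_a\in Y$, $\lambda_a$ is in the unit simplex of $\R^p$, and the $\ell_{a,i}$ are affine functions with $|\nabla\ell_{a,i}|\le\lambda_{a,i}$, such that
\begin{equation}\label{eq:indep}
\sum_{i=1}^p\ell_{a,i}\ge\eta\ \text{ on }Y,\qquad
\ell_{a,i}(x_b)\le\lambda_{a,i}\,\phi(z_{b,i}-z_{a,i})\ \text{ for all $i$ and all }b\ne a.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:leave}
Suppose that independent systems over $Y$ have at most $N$ members, and let $S\subset Z$. Then all but at most $2N$ of the points $z\in S$ are labelled by (L) or (H) from the calls made in probing $S\setminus\{z\}$.
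\end{lemma}

\begin{proof}
Split the exceptional points $z_a$ into two groups, according to whether their own probe returns a point. We show that each group gives an independent system.

In the first group, let $x_a$ be the returned point, and let $\lambda_a,\ell_a$ witness the failure of (H). Since $f(x_b)\le z_b+\eta$, we obtain \eqref{eq:indep}.

In the second group, let $x_a$ witness the failure of (L). Lemma \ref{lem:probe} and the minimax theorem give weights $t_{i,w}\ge0$ of total mass one, indexed by $i$ and by the points $w$ called in probing $z_a$, such that the functions
\[
\ell_{a,i}(x)=\sum_wt_{i,w}\big[\ip{\nu_i(w)}{x-w}-\phi(z_{a,i}-f_i(w))+\eta\big]
\]
have sum at least $\eta$ on $Y$. Put $\lambda_{a,i}=\sum_wt_{i,w}$. For $b\neq a$ and these $w$,
\[
\ip{\nu_i(w)}{x_b-w}\le\phi(z_{b,i}-\eta-f_i(w))\le\phi(z_{a,i}-f_i(w))+\phi(z_{b,i}-z_{a,i})-\eta .
\]
This again gives \eqref{eq:indep}.
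\end{proof}

\subsection{The description of the algorithm}

Let $N$ be an integer as in Lemma \ref{lem:leave}. Proposition \ref{prop:count} provides one that does not depend on $f$.

\medskip
\noindent\textbf{Algorithm} \emph{Label}$(Y)$. While some point of $Z$ is unlabelled, do the following.
\begin{enumerate}
\item Draw $4N$ unlabelled points independently and uniformly. Probe and label them.
\item Apply (L) and (H) to all remaining unlabelled points, using all calls made so far.
\end{enumerate}

\begin{lemma}\label{lem:sample}
The algorithm always returns a labelling. Its expected number of calls is $O(N\log^2(1/\eta))$.
\end{lemma}

\begin{proof}
In a given round, imagine one more independent draw. By symmetry and Lemma \ref{lem:leave}, it stays unlabelled with probability at most $2N/(4N+1)<1/2$. So the expected number of unlabelled points halves in each round, and the expected number of rounds is $O(\log|Z|)$.
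\end{proof}

\section{The complexity of the proposed algorithm}

We now bound the size of an independent system over a section $Y$. We identify the hyperplane containing $Y$ with $\R^{n-1}$ and restrict all affine functions to it. Note that $n-1=m+k+1$. In this section, $\lesssim$ means $\le$ up to a factor $C\log^C(1/\eta)$.

\subsection{Covering the outcomes}

Assume that the system has at least two members. By \eqref{eq:indep}, each number $\max_i\ell_{a,i}(x_a)$ lies in $[\eta/p,C]$. We sort the members into dyadic classes and keep the largest class, which loses a factor $\lesssim1$. After renumbering the objectives, there are a power of two $\delta\in[\eta/(2p),1/2]$ and numbers $\lambda_i$ and $s_1\ge s_2\ge\cdots$ such that, for all $a,i,j$,
\begin{gather*}
\ell_{a,1}(x_a)\ge\delta,\qquad|\ell_{a,i}(x_a)|\le C\delta,\\
\max\{\lambda_{a,i},\delta\}\in[\lambda_i/2,\lambda_i],\qquad\max\{s_j(L_a),\delta\}\in[s_j/2,s_j].
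\end{gather*}
Here $L_a:\R^{n-1}\to\R^{p+1}$ is the matrix with rows $\nabla\ell_{a,1},\dots,\nabla\ell_{a,p}$ and zeroth row $-\sum_i\nabla\ell_{a,i}$. Its singular values are $s_j(L_a)$, continued by zeros.

Put $\zeta_a=(0,\lambda_1z_{a,1},\dots,\lambda_pz_{a,p})$ and $\psi(r)=\max\{r/2,\kappa r\}$. Then \eqref{eq:indep} gives, componentwise,
\begin{equation}\label{eq:L}
L_a(x_b-x_a)\le\psi(\zeta_b-\zeta_a)+C\delta .
\end{equation}
The components on the left sum to zero, so
\begin{equation}\label{eq:Labs}
|L_a(x_b-x_a)|\le C(|\zeta_b-\zeta_a|+\delta).
\end{equation}
From now on $\sigma$ is a power of two in $[\delta,1]$, and $\rho_j=\max\{s_j,\sigma\}$.

\begin{lemma}\label{lem:cover}
The points $\zeta_a$ meet at most $C\prod_{j=1}^{m+1}(\rho_j/\sigma)$ dyadic cubes of side $\sigma$.
\end{lemma}

\begin{proof}
Let $\beta_j=\rho_j$ for $1\le j<p$, and $\beta_p=\sigma$. Fix $r\in\{0,\dots,p-1\}$. We claim that the system splits into at most $C$ classes, each with a set $J$ of at most $r$ coordinates, such that $\Delta=\zeta_b-\zeta_a$ satisfies
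\begin{equation}\label{eq:graph}
|\Delta|\le C(|\Delta_J|+\beta_{r+1})
\end{equation}
for $a,b$ in the same class. For $r=p-1$, take $J=\{1,\dots,p-1\}$ and sum the components of \eqref{eq:L}, once for $(a,b)$ and once for $(b,a)$.

Let $r<p-1$. For each $a$ there is an $r$-dimensional subspace $W_a$ of $(1,\dots,1)^\perp$ that lies within $Cs_{r+1}$ of every vector $L_a(x_b-x_a)$. Fix any $r$-dimensional subspace $W$ of $(1,\dots,1)^\perp$. The pointed cone $W^\perp\cap\R^{p+1}_+$ has dimension $p+1-r$. Take a chain of its faces of dimensions $l=1,\dots,p+1-r$, and a vector $w^l$ in the relative interior of each. The supports of these vectors increase strictly. Choose $j_l\in\operatorname{supp}w^l\setminus\operatorname{supp}w^{l-1}$, with $w^0=0$, and let $J$ consist of the $r$ indices not chosen.

If $W_a$ and $W_b$ are within angle $\theta$ of $W$, then \eqref{eq:L} and \eqref{eq:Labs} give, for both signs,
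\[
\ip{w^l}{\psi(\pm\Delta)}\ge-C|w^l|(\theta|\Delta|+s_{r+1}).
\]
Choose the sign that makes component $j_l$ nonpositive. This bounds $|\Delta_{j_l}|$ in terms of the error, $\Delta_J$ and $\Delta_{j_1},\dots,\Delta_{j_{l-1}}$. By induction,
\[
|\Delta|\le C_W(|\Delta_J|+\theta|\Delta|+s_{r+1}),
\]
with $C_W\ge1$ depending also on $W$. Take $\theta=1/(2C_W)$ and cover the compact Grassmannian by finitely many such neighbourhoods. This proves the claim.

By \eqref{eq:graph}, the points in a ball of radius $\beta_r$ can be covered by $C(\beta_r/\beta_{r+1})^r$ balls of radius $\beta_{r+1}$; here $\beta_0=C$. Multiplying over $r$ gives $C\prod_{j<p}(\rho_j/\sigma)$. Finally, $m+1=\min\{n,p\}-1$, and $\rho_j\le2\sigma$ for $j\ge n$.
\end{proof}

\subsection{Packing the supporting hyperplanes}

Divide the range of $\zeta_{a,1}$ into intervals of length $\delta/(2\kappa)$. The members that fall in one interval form a \emph{slice}. Put $g_a=\ell_{a,1}-\ell_{a,1}(x_a)$. By \eqref{eq:indep}, $g_a(x_b)\le-\delta/2$ for distinct $a,b$ in a slice.

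Discard the $O(1/\delta)$ members that are alone in their slices; this is harmless because $e(n,p)\ge1$. The others satisfy $\delta/(2R)\le|\nabla g_a|\le1$. Losing another factor $\lesssim1$, we may assume that these gradients have comparable lengths and make an angle at most $\pi/3$ with one unit vector $\hat e$. Multiply each $g_a$ by a number in $[2,C]$ so that all of them have the same derivative along $\hat e$. With $\xi_a=\nabla g_a$ and $V=\hat e^\perp$, we now have
\[
g_a(x_a)=0,\qquad g_a(x_b)\le-\delta,\qquad\xi_a-\xi_b\in V,\qquad\dim V=m+k
\]
for distinct $a,b$ in a slice.

A \emph{$\sigma$-block} $\cB$ consists of the members of one slice whose $\zeta_a$ lie in one dyadic cube of side $\sigma$. Blocks of different sizes are nested or disjoint. By \eqref{eq:Labs} and Lemma \ref{lem:cover},
\begin{gather}
|L_a(x_b-x_{b'})|+|g_a(x_b)|\le C\sigma\qquad(a,b,b'\in\cB),\label{eq:block}\\
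\#\{\sigma\text{-blocks}\}\le C\,\frac\sigma\delta\prod_{j=1}^{m+1}\frac{\rho_j}{\sigma}\le C\delta^{-1}\sigma^{-m}\prod_{j=2}^{m+1}\rho_j.\label{eq:nblocks}
\end{gather}
Write $P_\cB=\conv\{x_b\mid b\in\cB\}$.

Fix finitely many auxiliary affine functions $g_l$ with values in $[-C,-1]$ on $Y$ and the same derivative along $\hat e$. Choose their gradients $\xi_l$, of norm at most $C$, so that their convex hull contains the unit ball of $V$ translated to any $\xi_a$. The \emph{competitors} of $a$ are these auxiliary indices and the other members of its slice.

\begin{lemma}\label{lem:centre}
There are points $y_a\in Y$ with the following properties. For every competitor $l$ of $a$, the number $D_{la}=g_a(y_a)-g_l(y_a)$ lies in $[\delta/2,C]$. Moreover, whenever $a,b$ belong to a $\sigma$-block $\cB$,
\[
y_a-y_b\in P_\cB-P_\cB,\qquad|g_l(x_b)|\lesssim\frac\sigma\delta D_{la}.
\]
\end{lemma}

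\begin{proof}
Let $\bar x_{a,\sigma}$ be the centroid of $P_\cB$ for the $\sigma$-block containing $a$. Put $\theta_\sigma=\delta/(C_1\sigma\log(1/\eta))$, with $C_1$ a large constant, and
\[
y_a=\Big(1-\sum_\sigma\theta_\sigma\Big)x_a+\sum_\sigma\theta_\sigma\bar x_{a,\sigma}.
\]
Then $\sum_\sigma\theta_\sigma\le1/4$, and $g_a(y_a)\ge-\delta/4$ by \eqref{eq:block}. The function $-g_l$ is nonnegative at all points $x_b$ of the slice, and is at least $\delta$ at $x_a$. The centroid inequality therefore gives
\[
D_{la}\ge\frac\delta2+\frac{\theta_\sigma}{n}|g_l(x_b)|.
\]
In $y_a-y_b$, the centroids of scales at least $\sigma$ cancel, and all other points involved lie in $P_\cB$.
\end{proof}

Let $B_V$ be the unit ball of $V$. To a member $a$ and a $\sigma$-block $\cB$ we attach the symmetric convex bodies
\begin{align*}
K_a&=\conv\{\pm\delta(\xi_l-\xi_a)/D_{la}\mid l\text{ is a competitor of }a\},\\
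E_\cB&=\{\xi\in B_V\mid|\ip\xi x|\le\sigma\text{ for all }x\in P_\cB-P_\cB\}.
\end{align*}
The auxiliary functions ensure that $C^{-1}\delta B_V\subset K_a\subset CB_V$. Note that $K_a$ does not depend on $\sigma$. Define
\[
\Gamma_\sigma(r)=\max\Big\{r,\ \min\Big\{1,\frac{\delta}{\sigma r}\Big\}\Big\}.
\]

\begin{lemma}\label{lem:pack}
For every $\sigma$-block $\cB$,
\[
\sum_{a\in\cB}\ \prod_{j=1}^{m+k}\Gamma_\sigma\big(\ax_j(K_a;E_\cB)\big)\lesssim1.
\]
\end{lemma}

\begin{proof}
The differences $g_a-g_l$ depend only on the projection of their argument to $V$, so we regard the $y_a$ as points of $V$. Apply a linear map of $V$ to the differences of gradients, and its inverse transpose to the points, so that $E_\cB$ is comparable to the unit ball. In these coordinates, \eqref{eq:block} and Lemma \ref{lem:centre} show that
\begin{equation}\label{eq:range}
|y_a-y_b|\le C\sigma,\qquad|\xi_a-\xi_b|\le C,\qquad\operatorname{diam}K_a\lesssim1\qquad(a,b\in\cB).
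\end{equation}
With $K_a^\circ$ the polar body, let
\[
M_a=\tfrac14\{u\in\delta K_a^\circ\mid|u|\le\sigma\},\qquad
T_a=\tfrac1{16}\conv\big(\{0\}\cup\{\delta(\xi_l-\xi_a)/D_{la}\}_l\big).
\]
We claim that the sets $\sigma^{-1}(y_a+M_a)+\xi_a+T_a$, $a\in\cB$, are pairwise disjoint.

If $\tilde y_a\in y_a+M_a$, then $(g_a-g_l)(\tilde y_a)\in[\frac34D_{la},\frac54D_{la}]$ for every competitor $l$. Any $\tilde\xi_a\in\xi_a+T_a$ is the gradient of a function
\[
\tilde g_a=g_a+\sum_lt_l(g_l-g_a),\qquad t_l\ge0,\quad\sum_lt_lD_{la}\le\frac\delta{16}.
\]
This is a convex combination in which $g_a$ has weight at least $7/8$. Make such choices also for some $b\ne a$. Then
\[
(g_a-\tilde g_a)(\tilde y_a)\le\tfrac5{64}\delta,\qquad(g_a-\tilde g_b)(\tilde y_a)\ge\tfrac78\cdot\tfrac34\cdot\tfrac\delta2=\tfrac{21}{64}\delta .
\]
So $\tilde g_a-\tilde g_b$ is positive at $\tilde y_a$ and, by symmetry, negative at $\tilde y_b$. Hence $\ip{\tilde\xi_a-\tilde\xi_b}{\tilde y_a-\tilde y_b}>0$, which excludes $\tilde y_a/\sigma+\tilde\xi_a=\tilde y_b/\sigma+\tilde\xi_b$. This proves the claim.

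By \eqref{eq:range}, the disjoint sets have total $(m+k)$-dimensional volume $\lesssim1$. The Rogers--Shephard inequality shows that the $a$th one has volume at least $C^{-1}\vol(\sigma^{-1}M_a+K_a)$. In the principal axes of a John ellipsoid of $K_a$, this last set contains a box with sides $C^{-1}\Gamma_\sigma(\ax_j(K_a;E_\cB))$.
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prop:count}
An independent system over a section has $\lesssim\eta^{-e(n,p)}$ members.
\end{proposition}

\begin{proof}
Let $v_1,\dots,v_{m+1}$ be the leading right singular vectors of $L_a$. Choose an $m$-dimensional subspace $U_a$ of $V\cap\operatorname{span}\{v_j\}$, and put
\[
r_{a,j}=\ax_j(K_a\cap U_a;B_V\cap U_a)\in[\delta/C,C],\qquad j=1,\dots,m.
\]
These numbers do not depend on $\sigma$.

Fix $\sigma$ and the $\sigma$-block $\cB$ containing $a$. Let $r'_j=\ax_j(K_a\cap U_a;E_\cB\cap U_a)$. Since $E_\cB\subset B_V$, we have $r_j'\ge r_{a,j}$. By \eqref{eq:block},
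\[
\rho_j|\ip{v_j}x|\le2|L_ax|+2\sigma|x|\le C\sigma\qquad(x\in P_\cB-P_\cB).
\]
Thus $E_\cB\cap U_a$ contains the section by $U_a$ of the ellipsoid with semi-axes $C^{-1}\rho_jv_j$. By \eqref{eq:interlace}, its volume is at least $C^{-1}\prod_{j=2}^{m+1}\rho_j$. Comparing volumes gives $\prod_j(r_{a,j}/r_j')\ge C^{-1}\prod_{j=2}^{m+1}\rho_j$. As $r\Gamma_\sigma(r)$ is nondecreasing, it follows that
\begin{equation}\label{eq:distort}
\prod_{j=1}^m\Gamma_\sigma(r_j')\ge C^{-1}\prod_{j=2}^{m+1}\rho_j\ \prod_{j=1}^m\Gamma_\sigma(r_{a,j}).
\end{equation}

The function $\Gamma_\sigma$ is nonincreasing up to $r_*=\sqrt{\delta/\sigma}$ and increasing afterwards, with minimum value $r_*$. Match $r_j'$ with the $j$th axis of $K_a$ if $r_j'\ge r_*$, and with the $(j+k)$th otherwise. The matched axes are distinct, so \eqref{eq:interlace} yields
\[
\prod_{j=1}^{m+k}\Gamma_\sigma\big(\ax_j(K_a;E_\cB)\big)\ge(\delta/\sigma)^{k/2}\prod_{j=1}^m\Gamma_\sigma(r'_j).
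\]
Combine this with \eqref{eq:distort} and Lemma \ref{lem:pack}, and sum over the blocks using \eqref{eq:nblocks}. The factors $\rho_j$ cancel, and for every $\sigma$ we obtain
\begin{equation}\label{eq:key}
\sum_a\ \prod_{j=1}^m\Gamma_\sigma(r_{a,j})\lesssim\delta^{-1}\sigma^{-m}(\sigma/\delta)^{k/2}.
\end{equation}

Split the members into $\lesssim1$ classes, in each of which every $r_{a,j}$ is comparable to $\delta^{c_j}$ for a fixed $c\in[0,1]^m$. Given $y\in[0,1]$, take $\sigma$ comparable to $\delta^{1-y}$. Then $\Gamma_\sigma(r_{a,j})$ is comparable to $\delta^{\min\{c_j,(y-c_j)_+\}}$. Inequality \eqref{eq:key} with the best $y$ bounds the size of the class by $\lesssim\delta^{-e(n,p)}$. Since $\delta\ge\eta/(2p)$, the proposition follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Under (A1)--(A3), for $0<\eps\le1/2$, there is a randomized algorithm that always returns an $\eps$-solution of (BP) and makes in expectation at most
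\[
C\,\eps^{-e(n,p)}\log^C(2/\eps)
\]
oracle calls, where $C$ depends only on $n,p,\kappa$ and $X$.
\end{theorem}

\begin{proof}
Combine Proposition \ref{prop:reduce}, Lemma \ref{lem:sample} and Proposition \ref{prop:count}.
\end{proof}

\begin{remark}
The gradient bounds are used only through the Lipschitz property and inequality \eqref{eq:basic} on $X$. After scaling, both hold with some $\kappa$ for any $C^1$ pseudoconvex function without stationary points on an open convex neighbourhood of $X$. Indeed, the proof of Lemma \ref{lem:basic} applies when $|f_i(x)-f_i(w)|$ is small, and compactness handles the other pairs. This covers nonconstant linear fractional objectives with positive denominators on $X$.
\end{remark}

\section{The lower bound}

We first assume $p\le n\le3p-4$. Then $p=m+2$, $n=m+k+2$ and $0\le k\le2m$. Write $e=e(n,p)$. We construct about $\eps^{-e}$ points, each of which can be made weakly efficient by a separate perturbation of one objective.

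Fix a large constant $K=K(n,p)$. Let $T$ be a large integer, and let $B$ be a real number that is large in terms of $K,n,p,\kappa$. When $m=0$, the sums below are empty and there is just one digit array.

\subsection{Digit arrays}

A \emph{position} is a pair $(j,i)$ with $1\le j\le m$ and $1\le i\le2T$. Its \emph{level} is $\lceil i/2\rceil$. Each position will be declared a \emph{slope} position, a \emph{carried} position, or unused. Let $N_j(i)$ be the number of slope positions $(j,i')$ with $i'\le i$.

\begin{lemma}\label{lem:flow}
The declaration can be made so that each level has exactly $k$ carried positions, every slope position satisfies $i+N_j(i)\le2T$, and at least $2T(e-1)-2m$ positions are used.
\end{lemma}

\begin{proof}
Let $c$ attain the maximum in \eqref{eq:e}, and put $n_j=\lfloor c_jT\rfloor$. Form a network with the following arcs: from the source to each $j$, with capacity $2n_j$; from $j$ to each level $l\le T-n_j$, with capacity $2$; and from each level to the sink, with capacity $2m-k$. An integral maximum flow selects slope positions. They satisfy $i+N_j(i)\le2(T-n_j)+2n_j$, and they leave at least $k$ positions in each level to be carried.

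A cut with exactly $yT$ levels on the sink side has capacity at least
\[
(2m-k)(1-y)T+2\sum_j\min\{n_j,(yT-n_j)_+\}.
\]
By \eqref{eq:e}, this is at least $2T(e-1)-kT-2m$. The max-flow min-cut theorem completes the proof.
\end{proof}

A \emph{digit array} $a$ assigns an integer $a_{j,i}\in[0,B/K]$ to each used position, and zero to the others. Put
\[
z_j(a)=\sum_ia_{j,i}B^{-i},\qquad\tau(a)=\sum_{l=1}^T\tau_l(a)\in\R^k,
\]
where $\tau_l(a)$ is $B^{-l}$ times the vector of the $k$ carried digits of level $l$. We use the following discrete version of Taylor's formula.

\begin{lemma}\label{lem:taylor}
Let $A_l$ be symmetric matrices. For a finite sequence of vectors $(q_l)$, put
\[
Q=\sum_lq_l,\qquad P=\sum_lA_lq_l,\qquad J=\frac12\sum_l\ip{A_lq_l}{q_l}+\sum_{l<l'}\ip{A_lq_l}{q_{l'}}.
\]
Suppose that a second sequence, with quantities $Q',P',J'$, first differs from it at index $l$, by the vector $d$. Suppose also that $\sum_{l'>l}|q_{l'}|\le\bar q$ and $\sum_{l'>l}|A_{l'}q_{l'}|\le\bar p$ for both sequences. Then
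\[
\Big|J'-J-\ip P{Q'-Q}-\tfrac12\ip{A_ld}d\Big|\le|A_ld|\,\bar q+|d|\,\bar p+4\bar p\bar q.
\]
\end{lemma}

\begin{proof}
The terms involving indices below $l$ cancel. Let the subscript $>$ denote the quantities formed from the indices above $l$. The expression inside the absolute value equals
\[
\ip{A_ld}{Q'_>}-\ip{P_>}d+J'_>-J_>-\ip{P_>}{Q'_>-Q_>}.\qedhere
\]
\end{proof}

We apply this construction twice for each $j$.
\begin{itemize}
\item Take $q_l=\tau_l(a)$ and $A_l=\Pi_l^j-I/(4m)$, where $\Pi^j_l$ projects onto the coordinates that receive digits of $z_j$ at level $l$. Call the results $P_j(a)$ and $J_j(a)$. They depend only on the carried digits.
\item Take $q_i=a_{j,i}B^{-i}$, with $A_i=B^{i-N_j(i)}$ at slope positions and $A_i=0$ elsewhere. Call the resulting $P$ and $J$ respectively $\pi_j(a)$ and $W_j(a)$.
\end{itemize}
Put $\delta=B^{-2T-7}$, and define
\begin{gather*}
s_j(a)=z_j(a)+B^{-3}J_j(a),\qquad\lambda_j(a)=2-B^{-6}\pi_j(a)\in[1,2],\\
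v(a)=\sum_j\big(2z_j(a)-B^{-6}W_j(a)\big),\qquad
H_{j,a}(s,\tau)=s_j-s_j(a)-B^{-3}\ip{P_j(a)}{\tau-\tau(a)}.
\end{gather*}
We abbreviate $H_{j,a}(s(b),\tau(b))$ to $H_{j,a}(b)$.

\begin{lemma}\label{lem:digits}
Let $a\neq b$ be digit arrays, and let $\Delta z_j=z_j(b)-z_j(a)$.
\begin{enumerate}
\item[(i)] $H_{j,a}(b)\le\Delta z_j+|\Delta z_j|/B$. If $\Delta z_j=0$, then either $H_{j,a}(b)<0$ or $H_{j,a}\equiv H_{j,b}$.
\item[(ii)] $\sum_j\lambda_j(a)H_{j,a}(b)\ge v(b)-v(a)+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
R_j=J_j(b)-J_j(a)-\ip{P_j(a)}{\tau(b)-\tau(a)},\qquad S_j=W_j(b)-W_j(a)-\pi_j(a)\Delta z_j.
\]
Then $H_{j,a}(b)=\Delta z_j+B^{-3}R_j$, and
\begin{equation}\label{eq:sum}
\sum_j\lambda_j(a)H_{j,a}(b)-v(b)+v(a)=B^{-3}\sum_j\lambda_j(a)R_j+B^{-6}\sum_jS_j.
\end{equation}

If the digits of $z_j$ agree, then $S_j=0$. Otherwise let $i$ be the first position at which they differ, so that $|\Delta z_j|\ge B^{-i}/2$. Lemma \ref{lem:taylor} applies with $\bar q=2B^{-i}/K$ and $\bar p=2B^{-N_j(i)}/K$. It gives
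\begin{equation}\label{eq:S}
S_j\ge\tfrac14B^{-i-N_j(i)}\ge\tfrac14B^{-2T}\ \text{ at a slope position},\qquad S_j\ge-B^{1-i}\ \text{ at a carried one}.
\end{equation}

If all carried digits agree, then every $R_j$ is zero, and the functions $H_{j,a}$ and $H_{j,b}$ differ by the constant $\Delta z_j$. This gives (i), and (ii) follows from \eqref{eq:sum} and \eqref{eq:S}.

Otherwise let $l$ be the first level with $d=\tau_l(b)-\tau_l(a)\ne0$. We have $B^{-l}\le|d|\le\sqrt k\,B^{1-l}/K$. Lemma \ref{lem:taylor} with $\bar p=\bar q=2\sqrt k\,B^{-l}/K$ gives
\[
R_j=\tfrac12|\Pi_l^jd|^2-\frac{|d|^2}{8m}+O\Big(\frac{|d|^2}K\Big).
\]
If $\Pi_l^jd=0$, then $R_j<0$. If $\Pi_l^jd\neq0$, then $|\Delta z_j|\ge B^{-2l}/2$, and $B^{-3}R_j\le B^{-3}|d|^2\le|\Delta z_j|/B$. This proves (i).

Since $\sum_j|\Pi_l^jd|^2=|d|^2$ and $\lambda_j(a)\in[1,2]$, we have $\sum_j\lambda_j(a)R_j\ge|d|^2/8$. Every differing carried position has $i\ge2l-1$, so \eqref{eq:S} gives $S_j\ge-B^2|d|^2$. Thus \eqref{eq:sum} is at least $(B^{-3}/8-mB^{-4})|d|^2\ge\delta$.
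\end{proof}

\subsection{The hard instances}

\begin{theorem}\label{thm:lower}
Let $n,p\ge2$ and $\kappa>1$. Let $X=[0,1]^n$ and $h(x)=x_n$, and let $\eps$ be sufficiently small. Suppose that a randomized algorithm returns an $\eps$-solution with probability at least $2/3$ for every $C^\infty$ instance satisfying (A3). Then on one such instance its expected number of oracle calls is at least
\[
\eps^{-e(n,p)}\exp\big(-C\sqrt{\log(1/\eps)}\big).
\]
This remains true if the oracle returns derivatives of all orders.
\end{theorem}

\begin{proof}
If $n<p$, use the instances for $p=n$ and repeat an objective; the exponent \eqref{eq:e} is the same. If $n>3p-4$, use those for $n=3p-4$ and add idle variables; both exponents equal $p-1$ by Proposition \ref{prop:values}. So we may assume $p\le n\le3p-4$.

Translate $X$ to $[-\frac12,\frac12]^{n-1}\times[0,1]$, with coordinates $x=(s,\tau,v,u)\in\R^m\times\R^k\times\R\times\R$ and $h=u$. Number the objectives $0,\dots,m+1$. Fix $\gamma\in(0,1)$ with $(1+\gamma)/(1-\gamma)<\kappa$. Take $T=\lceil\sqrt{\log(1/\eps)}\rceil$, and define $B$ by $\delta=C_0\eps$ for a large constant $C_0$. Then $\log B$ is comparable to $T$.

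\smallskip\noindent\emph{Step 1: the sites.}
A \emph{site} is a pair $\alpha=(a,t)$ consisting of a digit array and a number $t\in(2\delta/\gamma)\mathbb Z\cap[0,\frac14]$. By Lemma \ref{lem:flow}, the number $M$ of sites satisfies
\[
M\ge\frac{\gamma}{8\delta}\Big(\frac BK\Big)^{2T(e-1)-2m}\ge\eps^{-e}\exp\big(-C\sqrt{\log(1/\eps)}\big).
\]
Put $x_\alpha=(s(a),\tau(a),v(a)+t,0)$. This point lies in $X$, since $s(a),\tau(a),v(a)$ are $O(1/K)$. For $1\le j\le m$, let $z_j(\alpha)=z_j(a)$ and $H_{j,\alpha}=H_{j,a}$. Also let
\[
z_0(\alpha)=t,\qquad H_{0,\alpha}=v-v(a)-t-\sum_{j=1}^m\lambda_j(a)H_{j,a}.
\]
Set $\beta=\delta/(16(m+1))$ and $\Phi(r)=r+\gamma(\sqrt{r^2+\iota^2}-\iota)$, where $\iota>0$ is small. For $0\le j\le m$ define
\[
G_{j,\alpha}(x,r)=H_{j,\alpha}(x)-\beta u-\Phi(r-z_j(\alpha)).
\]
Then $G_{j,\alpha}(x_\alpha,z_j(\alpha))=0$. For $\iota\le\delta$ we also have
\[
G_{0,\alpha'}(x_\alpha,z_0(\alpha))\le-\delta\qquad(\alpha'\ne\alpha).
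\]
This follows from Lemma \ref{lem:digits}(ii) if the two arrays differ, and from the spacing of $t$ if they agree.

Let $\mathcal G_j$ be the set of the functions $G_{j,\alpha}$, without repetitions. Add to $\mathcal G_0$ the functions
\begin{equation}\label{eq:pairs}
\tfrac12(G_{0,\alpha}+G_{0,\alpha'})+\tfrac14\delta,\qquad\alpha\ne\alpha'.
\end{equation}
By the preceding inequality and Lemma \ref{lem:digits}(i), we can fix $\iota<\delta/8$ so small that, for all $j$ and $\alpha$, every member of $\mathcal G_j$ other than $G_{j,\alpha}$ is less than $-\iota$ at $(x_\alpha,z_j(\alpha))$.

\smallskip\noindent\emph{Step 2: the base instance.}
Let $\chi$ be a convex $C^\infty$ function that vanishes on $(-\infty,-\iota]$, has positive derivative elsewhere, and satisfies $\chi(0)=1$. For $0\le j\le m$, let $f_j(x)$ be the unique root $r$ of
\[
\sum_{G\in\mathcal G_j}\chi(G(x,r))=1,
\]
and let $f_{m+1}=-v-\beta u$.

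Each $G$ is affine in $x$ and satisfies $-\partial_rG\in[1-\gamma,1+\gamma]$. Hence $f_j$ is $C^\infty$ on $\R^n$, and its sublevel sets $\{x\mid\sum_G\chi(G(x,r))\le1\}$ are convex. Its gradient is a convex combination of the vectors $\nabla_xG$, divided by a number in $[1-\gamma,1+\gamma]$. For each $j$, all these vectors are within $O(1/B)$ of one fixed nonzero vector. So (A3) holds once each objective is multiplied by a suitable positive constant. We suppress these constants, since they are absorbed in $C_0$.

All objectives decrease in $u$ at rate at least $\beta/2$. Every point with $u\le1/2$ therefore has gap at least $\beta/4>\eps$. Thus all $\eps$-solutions of the base instance have $u>1/2$.

\smallskip\noindent\emph{Step 3: the perturbed instances.}
For a site $\alpha=(a,t)$, add $\beta(2+\sum_j\lambda_j(a))u$ to the single member $G_{0,\alpha}$ of $\mathcal G_0$. Leave all other members, including \eqref{eq:pairs}, unchanged. This replaces $f_0$ by a function $f_0^\alpha$, which satisfies (A3) for the same reasons.

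At $x_\alpha$, only one term is active in each defining equation, and $\Phi'(0)=1$. Consequently
\[
\nabla f^\alpha_0(x_\alpha)+\sum_{j=1}^m\lambda_j(a)\nabla f_j(x_\alpha)+\nabla f_{m+1}(x_\alpha)=0.
\]
By pseudoconvexity, $x_\alpha$ is weakly efficient. So $h_*=0$, and all $\eps$-solutions of instance $\alpha$ have $u\le\eps$.

\smallskip\noindent\emph{Step 4: one call tests only one site.}
Let $\Omega_\alpha=\{x\in X\mid G_{0,\alpha}(x,f_0(x))>-\delta/4\}$. Every $G\in\mathcal G_0$ satisfies $G(x,f_0(x))\le0$. Applied to \eqref{eq:pairs}, this shows that the sets $\Omega_\alpha$ are pairwise disjoint. The term added in Step 3 lies in $[0,\delta/8]$ on $X$. At a point of $X\setminus\Omega_\alpha$ the modified member thus stays below $-\iota$, and $f_0^\alpha=f_0$ in a neighbourhood of that point.

Run the algorithm with the same random choices on the base instance and on instance $\alpha$. The runs coincide unless a call is made in $\Omega_\alpha$. The two instances have no common $\eps$-solution, so the base run makes such a call with probability at least $1/3$. Summing over $\alpha$, it makes at least $M/3$ calls in expectation.
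\end{proof}

\begin{remark}
The bound also counts the subproblems $(P^2(v))$ and $MP(z)$ of \cite{THD}. Suppose that an exact solver returns an arbitrary optimal point together with the derivatives there, and reports infeasibility of $MP(z)$ through a solution of $(P^2(z))$. Local solutions of these programs are global. So an answer $x$ for the base instance is a valid answer for every instance $\alpha$ with $x\notin\Omega_\alpha$, and Step 4 applies unchanged.
\end{remark}

\section{Values of the exponent}

Put $\mu=m-k/2$, which equals $(3p-4-n)/2$ when $n\ge p$. Then
\[
e(n,p)=m+1-\Theta,\qquad\Theta=\min_c\max_yF_c(y),\qquad F_c(y)=\mu y-\sum_j\min\{c_j,(y-c_j)_+\}.
\]

\begin{proposition}\label{prop:values}
Let $n,p\ge2$.
\begin{enumerate}
\item[(i)] If $\mu$ is a positive integer and $m=J\mu+r$ with integers $J$ and $0\le r<\mu$, then $\Theta=(2\mu-r)/2^{J+1}$.
\item[(ii)] If $n\le p$, then $e(n,p)=n/2$.
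\item[(iii)] If $p\ge3$, then $e(3p-5,p)=p-1-\frac123^{2-p}$.
\item[(iv)] $e(n,p)\le p-1$, with equality if and only if $n\ge3p-4$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take an optimal $c$ with $c_1\le\dots\le c_m$, and write $S_i=c_1+\dots+c_i$.

(i) We have $\Theta\ge F_c(c_{i+\mu})\ge S_{i+\mu}-2S_i$, and so $S_{J\mu}\le(2^J-1)\Theta$. Also $\Theta\ge F_c(1)\ge\mu-r/2-S_{J\mu}$. Hence $2^J\Theta\ge\mu-r/2$.

Conversely, arrange the coordinates in $\mu-r$ groups of size $J$ and $r$ groups of size $J+1$. Give a group of size $L$ the values $2^{-L},\dots,2^{-1}$. Its contribution to the sum in $F_c(y)$ is $(y-2^{-L})_+$. Thus $F_c\le(\mu-r)2^{-J}+r2^{-J-1}$.

(ii) Here $\mu=m$. Apply (i) if $m>0$; the case $m=0$ is immediate.

(iii) Here $\mu=1/2$. From $\Theta\ge F_c(c_j)\ge c_j/2-S_{j-1}$ we get $S_j+\Theta\le3(S_{j-1}+\Theta)$. From $\Theta\ge F_c(1)$ we then get $1/2\le S_m+\Theta\le3^m\Theta$. The choice $c_j=3^{j-1-m}$ gives $\max_y F_c(y)=3^{-m}/2$.

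(iv) For $n<p$, use (ii). Let $n\ge p$. If $\mu\le0$, then $\Theta=0$. If $\mu>0$, then $F_c$ is positive at the least positive $c_j$, or at $y=1$ if there is none.
\end{proof}

\begin{example}
For $(n,p)=(5,4)$ we have $m=2$ and $\mu=3/2$. Each $c_j$ contributes at most $1/2$ in total to the sums in $F_c(1/2)$ and $F_c(1)$. Hence $F_c(1/2)+F_c(1)\ge5/4$. The choice $c=(3/8,1/2)$ then shows that $\Theta=5/8$. Together with Proposition \ref{prop:values}, this gives Table \ref{tab:e}.
\end{example}

\begin{table}[ht]
\centering
\caption{The exponent $e(n,p)$ for two, three and four objectives.}\label{tab:e}
\medskip
\begin{tabular}{c|ccccccc}
\hline
$n$&$2$&$3$&$4$&$5$&$6$&$7$&$\ge8$\\
\hline
$p=2$&$1$&$1$&$1$&$1$&$1$&$1$&$1$\\
$p=3$&$1$&$3/2$&$11/6$&$2$&$2$&$2$&$2$\\
$p=4$&$1$&$3/2$&$2$&$19/8$&$11/4$&$53/18$&$3$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Under (A1)--(A3), we have determined the randomized oracle complexity exponent of (BP) for all $n,p\ge2$. Enumerating the front has the optimal exponent precisely when $n\ge3p-4$. With fewer variables, the points and gradients found in solving some subproblems determine the answers to most of the others.

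Three questions remain open here. We do not know the exponent for a nonlinear pseudoconvex upper-level objective. We do not know it when the lower bound on the gradients is dropped. In both cases Theorem \ref{thm:lower} still applies. Finally, we have counted only oracle calls, and it would be useful to attain the same exponent in total running time.

\end{document}
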